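\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Mov}{\operatorname{Mov}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\bf Horizon-free Minimax Sliding-window Regret for Online High-dimensional Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online sparse regression is often stabilized by averaging the loss over the last $W$ observations. Zhou and Lin (2026) proved $O(\log T)$ regret for this objective in quantile regression, assuming independent data, restricted curvature and successful support discovery. We determine how far such a bound can be improved. For every $W\ge2$, arbitrary data and $s$-sparse predictors with bounded predictions, the minimax regret is bounded uniformly in the horizon $T$. Up to universal constants it equals $\min\{T,\sqrt{TH},H\sqrt W\}/W$, where $H\asymp s\log(ep/s)$. The upper bound uses no curvature and no stochastic assumption, and the lower bound holds for all algorithms. The logarithm returns as soon as the comparator may change: with $K\ge1$ changes, the minimax regret is of order $K(\log T)/W$ as $T\to\infty$. For weighted windows, the regret is bounded if the weight polynomial has a zero in the closed unit disc, and is of order $\sqrt T$ otherwise.
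\end{abstract}

\section{Introduction}
\label{sec:intro}

In streaming regression with many predictors, a single observation says little about which coordinates matter. A common remedy is to keep a buffer of recent observations and to work with their average loss. It is then natural to measure performance by the same average. This paper asks what the best possible guarantee for that criterion is.

Let $(X_i,Y_i)\in\R^p\times\R$ arrive one at a time. Fix a quantile level $\tau\in(0,1)$, let $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$ be the check loss, and put
\[
\ell_i(\beta)=\rho_\tau(Y_i-X_i^\top\beta),
\qquad
Q_t(\beta)=\frac1W\sum_{i=t-W+1}^t\ell_i(\beta).
\]
The algorithm chooses $\beta_t$ before observation $t$ arrives. Its \emph{sliding-window regret} against a sparse vector $\beta^\ast$ is $\sum_{t\le T}\{Q_t(\beta_t)-Q_t(\beta^\ast)\}$.

\citet{zhou2026} bound this regret for their Adaptive Iterative Hard Thresholding (AIHT) algorithm by $O(\log T)$ plus burn-in and discovery costs. They work with i.i.d.\ data and assume that, after burn-in, the true support is retained and certain curvature and score inequalities hold along the trajectory. With $K$ detectable and well-separated changepoints, their bound grows like $(K+1)\log T$. These rates agree with the classical theory for $W=1$, in which convex losses give $\sqrt T$ regret \citep{zinkevich2003} and strong convexity gives $\log T$ \citep{hazan2007}.

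Without curvature, the closest earlier results concern predictable losses \citep{chiang2012,rakhlin2013}. Since $Q_t$ is known in advance up to a term of size $1/W$, that approach leads to regret of order $\sqrt T/W$. \citet{hazan2017} use the same window average for nonconvex losses, but measure gradient norms rather than excess loss. The sliding-window model of \citet{braverman2026} concerns ordinary regret over the latest rounds, which is a different criterion. To our knowledge, the minimax rate for window-averaged losses has not been determined.

Our contributions are the following. First, we show that the minimax sliding-window regret stops growing after about $WH$ rounds, where $H\asymp s\log(ep/s)$, and then stays at order $H/\sqrt W$ (Theorem~\ref{thm:static}). Thus $\log T$ can be replaced by a constant, even for adversarial data and $W=2$, and we give the optimal order of that constant. Second, we characterize the window weights for which the regret is bounded (Theorem~\ref{thm:weights}). Third, we show that each change of the comparator costs order $(\log T)/W$ in the long run (Theorem~\ref{thm:dynamic}). The factor $(K+1)\log T$ can therefore be improved to $K\log T$ on arbitrary data, and no further.

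The proofs use several known tools: minimax duality \citep{abernethy2009}, chaining for individual sequences \citep{cesabianchi1999}, exponential weights with movement costs \citep{blum2000}, and lower bounds built from majorities of blocks of random signs \citep{bendavid2009}. The new ingredient is an energy inequality which shows that a moving sum of bounded losses cannot remain unpredictable for long.

\section{Methodology}
\label{sec:method}

This section defines the minimax problem and states the lemmas behind the main results. All proofs are in the Appendix.

\subsection{Notation and preliminaries}

Fix integers $1\le s\le p$ and $W\ge2$, and a known, nonempty, bounded set $\cX\subset\R^p$ of possible covariates. Define
\[
\|\beta\|_{\cX}=\sup_{x\in\cX}|x^\top\beta|,
\qquad
\cB=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_{\cX}\le1\},
\qquad
H=s\log(9ep/s).
\]
The bound $1$ only fixes the scale. The data form an arbitrary sequence $(X_i,Y_i)\in\cX\times\R$, $2-W\le i\le T$. At round $t=1,\dots,T$, the algorithm has seen the observations with $i<t$ and chooses $\beta_t\in\cB$, possibly at random. For $K\ge0$, let
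\[
\cR_{T,K}=\sum_{t=1}^TQ_t(\beta_t)-\inf\sum_{t=1}^TQ_t(\theta_t),
\]
where the infimum is over sequences $\theta_1,\dots,\theta_T\in\cB$ with at most $K$ changes. The minimax regret is
\[
V_{T,K}(\cX)=\inf_{\text{algorithms}}\ \sup_{\text{data}}\ \E\cR_{T,K},
\qquad
V_{T,K}=\sup_{\cX}V_{T,K}(\cX).
\]
Algorithms may depend on $T$ and $K$. The letters $c$ and $C$ denote positive universal constants.

Our windows are always full. \citet{zhou2026} shorten the window at the start of the stream and after each changepoint. This affects at most $(K+1)(W-1)$ rounds, each by a bounded amount, so it does not alter the growth in $T$.

\subsection{Drift and noise}
\label{sec:dual}

We first discretize $\cB$. Put $r_k=2^{1-k}$. In an $s$-dimensional seminormed space, a set of diameter at most $r$ can be partitioned into at most $9^s$ sets of diameter at most $r/2$: take a maximal $r/4$-separated subset and compare volumes. We first split $\cB$ according to an $s$-set containing the support, and then apply this fact repeatedly. Since $\binom ps9^s\le e^H$, we obtain a tree of nested partitions with root $\cB$ in which
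\begin{itemize}
\item each node has at most $e^H$ children, and
\item each node at depth $k$ has $\|\cdot\|_{\cX}$-diameter at most $r_k$.
\end{itemize}
Stop at a depth $J\ge1$, and let $F$ contain one point from each leaf. We identify a node with the subset of $F$ that it contains.

Subtracting $\ell_i(0)$ from $\ell_i$ does not change the regret. After this subtraction, each possible loss restricts to a vector in $[-1,1]^F$. Let $\cL$ be a finite subset of these vectors that is $1/J$-dense in the maximum norm. For $g,\mu\in\R^F$, write
\[
g(\mu)=\sum_{f\in F}g(f)\mu(f),
\qquad
\|\mu\|=\max_{\ell\in\cL}|\ell(\mu)|.
\]
The check loss is $1$-Lipschitz. Hence any two probability vectors $\pi,\pi'$ supported on the same node of depth $k$ satisfy $\|\pi-\pi'\|\le r_k$.

Now let $(\ell_i)$ be any random sequence in $\cL$ whose terms with $i\le0$ are deterministic. Write $\E_{t-1}$ for expectation given $(\ell_i)_{i<t}$. A quantity indexed by $t$ is \emph{predictable} if it is a function of $(\ell_i)_{i<t}$. Define
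\[
q_t=\sum_{i=t-W+1}^t\ell_i,
\qquad
\xi_t=q_t-\E_{t-1}q_t,
\qquad
d_t(f)=\E_{t-1}q_t(f)-\min_{f'\in F}\E_{t-1}q_t(f').
\]
The \emph{noise} $\xi_t$ equals $\ell_t-\E_{t-1}\ell_t$. The \emph{drift} $d_t$ is predictable and nonnegative.

\begin{lemma}[Minimax duality]
\label{lem:dual}
For every $J$,
\[
V_{T,K}(\cX)\le T\Bigl(r_J+\frac2J\Bigr)
+\frac1W\sup\,\E\max_{f_1,\dots,f_T}\sum_{t=1}^T\{-\xi_t(f_t)-d_t(f_t)\}.
\]
The supremum is over the random sequences just described, and the maximum is over sequences in $F$ with at most $K$ changes.
\end{lemma}

A comparator thus gains from noise and loses from drift. When $W=1$, independent random signs produce noise without any drift, and this causes $\sqrt T$ regret.

\subsection{The energy of a window}

When $W\ge2$, only a limited amount of noise can be produced without drift. To see why, take $W=2$ and scalars $a_t\in[-1,1]$, and suppose that the sums $z_t=a_t+a_{t-1}$ are martingale differences. By orthogonality,
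\[
\E\Bigl(\sum_{t=1}^Tz_t\Bigr)^2
=\E\Bigl(\sum_{t=1}^T(-1)^tz_t\Bigr)^2
=\E\bigl\{(-1)^Ta_T-a_0\bigr\}^2\le4 .
\]
Changing the signs of martingale differences is a classical device \citep{burkholder1981}, which \citet{foster2017} used to obtain adaptive regret bounds. We need a version that allows drift, applies in a direction that changes over time, and has the correct dependence on $W$.

For an interval of rounds $I=\{i,\dots,j\}$, write
\[
D_I(f)=\sum_{t\in I}d_t(f),
\qquad
\Mov_I(\mu)=\sum_{t=i+1}^j\|\mu_t-\mu_{t-1}\|.
\]

\begin{lemma}[Energy inequality]
\label{lem:energy}
Let $r>0$, and let $\mu_t\in\R^F$ be predictable vectors whose coordinates sum to zero, with $\|\mu_t\|\le r$. Put
\[
A_I=5Wr+13\sum_{t\in I}|d_t(\mu_t)|+5W\Mov_I(\mu).
\]
There are predictable numbers $\alpha_t$ with $|\alpha_t|\le3r$ such that, for every interval $I$,
\begin{equation}
\label{eq:energy}
\sum_{t\in I}\xi_t(\mu_t)^2\le\sum_{t\in I}\alpha_t\,\xi_t(\mu_t)+rA_I .
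\end{equation}
Consequently, for every fixed $I$ and $0<\kappa\le1/12$,
\begin{equation}
\label{eq:exp}
\E\exp\Bigl[\frac\kappa r\Bigl\{-\sum_{t\in I}\xi_t(\mu_t)-4\kappa A_I\Bigr\}\Bigr]\le1 .
\end{equation}
\end{lemma}

The length of $I$ does not appear. Apart from an initial allowance of order $Wr^2$, all variance is paid for by drift or by movement of $\mu_t$.

\subsection{Tracking points of small drift}

We will apply Lemma~\ref{lem:energy} along the edges of the tree. Fixed representatives of the nodes do not suffice, because a representative may accumulate much more drift than a nearby comparator. We therefore let the representatives move.

\begin{lemma}[Moving representatives]
\label{lem:track}
Let $\Gamma=32WH$. For each node $v$ there are predictable probability vectors $\pi_{v,t}$ supported on $v$ such that, for every interval $I$ and every $f\in v$,
\[
\sum_{t\in I}d_t(\pi_{v,t})+W\Mov_I(\pi_v)\le5D_I(f)+9\Gamma .
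\]
\end{lemma}

\subsection{A hard design}
\label{sec:design}

Let $k_0=\lfloor\log_2(p/s)\rfloor$ and $N=s(k_0+1)$, so that $H/4\le N\le3H/2$. Choose $s$ disjoint blocks of $2^{k_0}$ coordinates. Label the coordinates of each block by the vectors in $\{1\}\times\{\pm1\}^{k_0}$. For each block and each of the $k_0+1$ positions in a label, form the covariate that records that position on the block and vanishes elsewhere. Call these covariates $x_1,\dots,x_N$, and set
\[
\cX_0=\{ax_g:|a|\le1,\ 1\le g\le N\}\subset[-1,1]^p .
\]
Every sign vector of length $k_0+1$ is plus or minus a label. By choosing one signed coordinate in each block, we can therefore realize every vector in $\{\pm1\}^N$ as $(x_g^\top\theta)_{g\le N}$ with $\theta\in\cB$.

Since $\rho_\tau(u)=\rho_{1-\tau}(-u)$ and $\cX_0$ is symmetric, negating the data allows us to assume $\tau\ge1/2$ in all lower bounds.

\begin{lemma}[Reduction to linear losses]
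\label{lem:linear}
Let $(X_i,Y_i)=(a_ix_{g(i)},|a_i|)$, where $|a_i|\le1$ and $a_i=0$ for $i\le0$. For arbitrary $\beta_t\in\R^p$, let $z_{g,t}$ be $x_g^\top\beta_t$ clipped to $[-1,1]$. Let $\theta_t\in\cB$ realize a sign vector $(z^\ast_{g,t})_{g\le N}$. Then
\begin{equation}
\label{eq:single}
\ell_i(\beta_t)-\ell_i(\theta_t)\ge\tau a_i\,(z^\ast_{g(i),t}-z_{g(i),t}).
\end{equation}
In particular, put $U_{g,t}=\sum_{i\le t:\,g(i)=g}a_i$. If the sign vector changes at most $K$ times, then
\begin{equation}
\label{eq:linear}
\cR_{T,K}\ge\frac\tau W\sum_{t=1}^T\sum_{g=1}^N(U_{g,t}-U_{g,t-W})(z^\ast_{g,t}-z_{g,t}).
\end{equation}
\end{lemma}

\section{Main Theory}
\label{sec:main}

This section treats a fixed comparator. We give the minimax rate, determine which windows have bounded regret, and then return to independent observations.

\subsection{Regret analysis}

\begin{theorem}[Minimax sliding-window regret]
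\label{thm:static}
For all $T\ge1$, $W\ge2$, $1\le s\le p$ and $\tau\in(0,1)$,
\[
\frac cW\min\bigl\{T,\sqrt{TH},H\sqrt W\bigr\}
\le V_{T,0}\le
\frac CW\min\bigl\{T,\sqrt{TH},H\sqrt W\bigr\}.
\]
In particular,
\[
V_{T,0}\asymp\frac{s\log(ep/s)}{\sqrt W}\qquad\text{for all }T\ge WH .
\]
The lower bound holds on the design $\cX_0$ with $|Y_i|\le1$, even if the algorithm may choose any $\beta_t\in\R^p$.
\end{theorem}

\paragraph{Remarks.}
The rate $\sqrt{TH}/W$ suggested by predictability is correct only up to time $WH$. The limiting value is linear in $H$ because the adversary can spend the initial allowance of Lemma~\ref{lem:energy} separately in order $H$ directions.

The algorithm draws an $s$-sparse iterate from a distribution determined by the past data. Playing the mean of that distribution gives, by convexity, a deterministic algorithm with the same bound on every data sequence. Its iterates may be dense.

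The randomized upper bound uses only that the loss is a $1$-Lipschitz function of the prediction. With a tree of depth one, the same proof gives regret $O(\log(en)/\sqrt W)$ for $n$ experts with arbitrary losses in $[-1,1]$.

\subsection{Weighted windows}

Let $w_0,\dots,w_{W-1}>0$ sum to one. Replace $Q_t$ by $Q_t^w=\sum_jw_j\ell_{t-j}$, and denote the resulting minimax regret by $V^w_{T,0}$. Put $w(\zeta)=\sum_jw_j\zeta^j$.

\begin{theorem}[Dichotomy for window weights]
\label{thm:weights}
There are constants $c_w,C_w>0$, depending only on the weights, with the following properties.
\begin{enumerate}
\item[\textnormal{(i)}] If $w$ has a complex zero with $|\zeta|\le1$, then $V^w_{T,0}\le C_wH$ for all $T$.
\item[\textnormal{(ii)}] Otherwise, $c_w\sqrt T\le V^w_{T,0}\le C\sqrt{TH}$ for all $T$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks.}
The flat window lies on the boundary between the two cases, since its zeros are roots of unity. The discounted weights $w_j\propto\gamma^j$ have all their zeros on the circle of radius $1/\gamma$. Thus every discount $\gamma<1$, however mild, changes the minimax regret from bounded to order $\sqrt T$. No choice of positive weights makes $\log T$ the minimax rate.

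\subsection{Independent observations}

The assumptions of Theorem~\ref{thm:static} and those of \citet{zhou2026} are not nested: their data are i.i.d., but their covariates may be unbounded. In their model the regret can be made to diverge to $-\infty$, because $Q_t$ is largely an in-sample loss. In the next statement the iterates are not restricted to $\cB$.

\begin{proposition}
\label{prop:iid}
Let the observations be i.i.d.\ with $Y=X^\top\beta^\ast+\varepsilon$, $\mathbb P(\varepsilon\le0\mid X)=\tau$ and $\E\|X\|_2^2<\infty$. Assume that $\varepsilon$ has a conditional density bounded by $M$, and that the first coordinate of $X$ is not almost surely zero. Let $\widehat\beta_t$ be computed from the observations with $i\le t-W$, and suppose that $\E\|\widehat\beta_t-\beta^\ast\|_2^2=O(\log(t+1)/t)$. Changing the first coordinate of $\widehat\beta_t$ by at most $t^{-1/2}$ gives an online sequence $\beta_t$ with the same error rate and
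\[
\limsup_{T\to\infty}\frac1{\sqrt T}\,\E\sum_{t=1}^T\{Q_t(\beta_t)-Q_t(\beta^\ast)\}<0 .
\]
\end{proposition}

This is why we state the lower bounds for the worst data sequence.

\section{Minimax Regret under Distributional Shift}
\label{sec:shift}

We now allow the comparator to change. No condition is placed on the sizes of the changes or on the distances between them.

\begin{theorem}[Dynamic regret]
\label{thm:dynamic}
For all $K\ge1$, $W\ge2$ and $T\ge1$,
\[
V_{T,K}\le CK\left\{\frac H{\sqrt W}+\sqrt{\frac{H\log T}W}+\frac{\log T}W\right\}.
\]
If $T\ge6KWH$, then
\[
V_{T,K}\ge cK\left\{\frac H{\sqrt W}+\frac1W\log\frac T{KW}\right\},
\]
even if the algorithm may choose any $\beta_t\in\R^p$. In particular, for fixed $K,W,s,p$,
\[
\frac{cK}W\le\liminf_{T\to\infty}\frac{V_{T,K}}{\log T}
\le\limsup_{T\to\infty}\frac{V_{T,K}}{\log T}\le\frac{CK}W .
\]
\end{theorem}

\paragraph{Interpretation.}
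An adversary can try repeatedly to produce a long run of favorable noise for one predictor. Each failed attempt adds to the loss of that predictor, so the attempts do not help a fixed comparator. A changing comparator can wait for the successful attempt and switch just before it. Among $T$ rounds the longest run has length of order $\log T$. The resulting coefficient $K/W$ depends on neither the dimension nor the sparsity.

\section{Conclusion}

For a fixed sparse comparator, the minimax sliding-window regret is of order $s\log(ep/s)/\sqrt W$ at all long horizons. Logarithmic growth is the price of a changing comparator. Since bounded regret is attainable on every data sequence, a small sliding-window regret is not by itself evidence of curvature or of a correct sparse model.

Three limitations remain. Our algorithms are defined by backward induction, use the whole history, and are not computationally efficient; we do not claim that AIHT attains these rates. The lower bounds concern the worst design set, and particular designs may be easier. Finally, the two bounds in Theorem~\ref{thm:dynamic} match when $\log T\le H$ and as $T\to\infty$, but they can differ by the term $K\sqrt{H\log T/W}$ at intermediate horizons.

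\appendix

\section{Theoretical Proofs}

\subsection*{Proofs for Section~\ref{sec:method}}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Replacing each comparator by the point of $F$ in its leaf costs at most $Tr_J$ and creates no new changes. The algorithm rounds each observed loss to $\cL$, which alters the regret by at most $2T/J$. It remains to treat the resulting finite game.

Define functions of the loss history by
\[
\Psi_T=-\min_{f_1,\dots,f_T}\sum_{t=1}^Tq_t(f_t),
\qquad
\Psi_{t-1}=\min_\pi\max_{\ell_t\in\cL}\{q_t(\pi)+\Psi_t\},
\]
where $\pi$ ranges over probability vectors on $F$. Drawing $\beta_t$ from a minimizing $\pi$ gives expected regret at most $\Psi_0/W$. By von Neumann's minimax theorem,
\[
\Psi_{t-1}=\max_P\Bigl\{\min_{f\in F}\E_{\ell_t\sim P}\,q_t(f)+\E_{\ell_t\sim P}\Psi_t\Bigr\},
\]
where $P$ ranges over distributions on $\cL$. Use the maximizers as the conditional laws of a random sequence. Then
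\[
\Psi_0=\E\Bigl[\sum_{t=1}^T\min_f\E_{t-1}q_t(f)+\Psi_T\Bigr].
\]
The claim follows because $\min_f\E_{t-1}q_t(f)-q_t(f_t)=-d_t(f_t)-\xi_t(f_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $h_t=\sum_{i=t-W+1}^{t-1}\ell_i$ be the known part of the window, so that
\[
q_t=h_t+\ell_t=h_{t+1}+\ell_{t-W+1}.
\]
On the set $\|\mu\|\le r$, define the energy
\[
\mathcal E_t(\mu)=\frac12\sum_{i=t-W+1}^{t-1}\ell_i(\mu)^2+\frac12\min\{h_t(\mu)^2,16r^2\}.
\]
Then $0\le\mathcal E_t\le(W+15)r^2/2\le5Wr^2$. The first term is $(W-1)r$-Lipschitz and the second is $4(W-1)r$-Lipschitz, so $\mathcal E_t$ is $5Wr$-Lipschitz.

Fix $t$ and abbreviate
\[
\xi=\xi_t(\mu_t),\quad b=d_t(\mu_t),\quad h=h_t(\mu_t),\quad a=\ell_{t-W+1}(\mu_t),\quad
\Delta_t=\mathcal E_{t+1}(\mu_t)-\mathcal E_t(\mu_t).
\]
The numbers $b,h,a$ are predictable; for $a$ this uses $W\ge2$. Since the coordinates of $\mu_t$ sum to zero, $b=\E_{t-1}q_t(\mu_t)$. Hence $z:=q_t(\mu_t)=b+\xi$, and
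\[
|b-h|=|\E_{t-1}\ell_t(\mu_t)|\le r,\qquad|a|\le r,\qquad|\xi|\le2r .
\]

Suppose first that $|b|\le r$. Then $|h|\le2r$ and $|h_{t+1}(\mu_t)|=|z-a|\le4r$, so the truncation has no effect. Therefore
\begin{align*}
\Delta_t&=\tfrac12\{(z-h)^2-a^2+(z-a)^2-h^2\}=z^2-z(h+a)\\
&=\xi^2+(2b-h-a)\xi+b(b-h-a).
\end{align*}
Set $\alpha_t=h+a-2b$. Then $|\alpha_t|\le3r$ and $\xi^2\le\Delta_t+\alpha_t\xi+2r|b|$.

Suppose next that $|b|>r$, and set $\alpha_t=0$. Since $\Delta_t\ge-17r^2/2$ and $\xi^2\le4r^2$, we have $\xi^2\le\Delta_t+13r|b|$.

In both cases $\xi^2\le\Delta_t+\alpha_t\xi+13r|b|$. For $I=\{i,\dots,j\}$,
\begin{align*}
\sum_{t\in I}\Delta_t
&=\mathcal E_{j+1}(\mu_j)-\mathcal E_i(\mu_i)+\sum_{t=i+1}^j\{\mathcal E_t(\mu_{t-1})-\mathcal E_t(\mu_t)\}\\
&\le5Wr^2+5Wr\Mov_I(\mu).
\end{align*}
This proves \eqref{eq:energy}.

For \eqref{eq:exp}, put $\lambda=\kappa/r$ and $\gamma_t=-\lambda+4\lambda^2\alpha_t$. Then $|\gamma_t|\le2\lambda$ and $|\gamma_t\xi_t(\mu_t)|\le1/3$. Because $\gamma_t$ is predictable, $\prod_{t\in I}\{1+\gamma_t\xi_t(\mu_t)\}$ has expectation one. The inequality $\log(1+x)\ge x-x^2$ holds for $|x|\le1/2$. Together with \eqref{eq:energy}, it shows that the logarithm of the product is at least
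\[
-\lambda\sum_{t\in I}\xi_t(\mu_t)+4\lambda^2\sum_{t\in I}\{\alpha_t\xi_t(\mu_t)-\xi_t(\mu_t)^2\}
\ge\lambda\Bigl\{-\sum_{t\in I}\xi_t(\mu_t)-4\kappa A_I\Bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Put
\[
\omega_k=\frac1{(k+1)(k+2)},\qquad\eta_k=\frac{\omega_k}{Wr_k}.
\]
Then $\sum_{k\ge0}\omega_k=1$ and $\sum_{k\ge0}H/\eta_k=32WH=\Gamma$.

\emph{A smooth minimum on each node.}
For $D\in\R^F$, let $\Phi_{\{f\}}(D)=D(f)$ at the leaves. For a node $v$ at depth $k<J$ with $n_v$ children $u$, let
\[
\Phi_v(D)=-\frac1{\eta_k}\log\Bigl\{\frac1{n_v}\sum_ue^{-\eta_k\Phi_u(D)}\Bigr\}.
\]
Since $\Phi_v\le\Phi_u+H/\eta_k$ for each child, induction gives
\begin{equation}
\label{eq:softmin}
\Phi_v(0)=0,\qquad\Phi_v(D)\le D(f)+\Gamma\quad\text{for all }f\in v .
\end{equation}
The gradient $g_v=\nabla\Phi_v$ equals $\sum_u\nu_ug_u$, where $\nu_u\propto e^{-\eta_k\Phi_u}$ are probability weights. Thus $g_v$ is a probability vector on $v$.

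Let a dot denote differentiation in a direction $d\ge0$. Then $\dot\Phi_v=d(g_v)=\sum_u\nu_u\dot\Phi_u$, and all these terms are nonnegative. Also $\dot\nu_u=-\eta_k\nu_u(\dot\Phi_u-\dot\Phi_v)$, so
\[
\dot g_v=-\eta_k\sum_u\nu_u\dot\Phi_u\,(g_u-g_v)+\sum_u\nu_u\dot g_u .
\]
The first term has seminorm at most $\eta_kr_k\dot\Phi_v=\omega_k\dot\Phi_v/W$. Induction from the leaves now yields
\begin{equation}
\label{eq:speed}
W\|\dot g_v\|\le\Bigl(\sum_{j\ge k}\omega_j\Bigr)\dot\Phi_v\le\dot\Phi_v .
\end{equation}

\emph{Restarts.}
For real $y\in[0,T]$, let $D_y=\int_0^yd_{\lceil y'\rceil}\,dy'$. Fix $v$ and divide $[0,T]$ into consecutive phases as follows. A phase starting at $y_0$ uses the vector $\pi(y)=g_v(D_y-D_{y_0})$, and it ends when $\Phi_v(D_y-D_{y_0})$ first reaches $2\Gamma$. Put $\phi(y)=d_{\lceil y\rceil}(\pi(y))\ge0$. Within a phase, $\phi$ is the derivative of $\Phi_v(D_y-D_{y_0})$ at noninteger times.

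Fix $I=\{i,\dots,j\}$ and $f\in v$. Let $n$ be the number of completed phases contained in $[i-1,j]$. By \eqref{eq:softmin}, $D_y(f)$ increases by at least $\Gamma$ during each of them, so $n\Gamma\le D_I(f)$. The rest of the interval lies in at most two phases. Hence
\[
\int_{i-1}^j\phi\le2\Gamma(n+2)\le2D_I(f)+4\Gamma .
\]
The path $\pi$ jumps at most $n+1$ times in this interval, each time by at most $2$. By \eqref{eq:speed} and $2W\le\Gamma$, its total variation there, multiplied by $W$, is at most
\[
\int_{i-1}^j\phi+2W(n+1)\le3D_I(f)+5\Gamma .
\]

\emph{Return to discrete time.}
Choose $y_t\in(t-1,t)$ with $\phi(y_t)\le\int_{t-1}^t\phi$, and set $\pi_{v,t}=\pi(y_t)$. This choice uses only $d_1,\dots,d_t$, so it is predictable. The last two displays bound $\sum_{t\in I}d_t(\pi_{v,t})$ and $W\Mov_I(\pi_v)$, respectively. Adding them proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
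For $z\in[-1,1]$ we have $|a|-az\ge0$, and so $\rho_\tau(|a|-az)=\tau(|a|-az)$. The function $z\mapsto\rho_\tau(|a|-az)$ is convex and has a minimizer in $[-1,1]$. Clipping $z$ to that interval therefore cannot increase it. This proves \eqref{eq:single}. Summing over each window and over $t$ gives \eqref{eq:linear}.
\end{proof}

\subsection*{A common upper bound}

\begin{lemma}
\label{lem:master}
Let $\Lambda=0$ if $K=0$, and let $\Lambda=2\log T$ if $K\ge1$. For every $\cX$ and every $0<\kappa\le1/520$,
\[
V_{T,K}(\cX)\le\frac{C(K+1)}W\Bigl\{\kappa WH+\frac{H+\Lambda}\kappa\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $J$ and a random loss sequence. Let $\mathcal J$ consist of the single interval $\{1,\dots,T\}$ if $K=0$, and of all its nonempty subintervals otherwise. Thus $\log|\mathcal J|\le\Lambda$.

Take the vectors of Lemma~\ref{lem:track} and the weights $\omega_k$ from its proof. For a node $u$ at depth $k+1$ with parent $v$, put $\mu^u_t=\pi_{u,t}-\pi_{v,t}$. Lemma~\ref{lem:energy} applies to $\mu^u$ with $r=r_k$. Denote its quantity $A_I$ by $A_I^u$. We have $|d_t(\mu_t^u)|\le d_t(\pi_{u,t})+d_t(\pi_{v,t})$ and $5Wr_k\le\Gamma$. Lemma~\ref{lem:track} therefore gives, for every $f\in u$,
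\begin{equation}
\label{eq:A}
A_I^u\le\Gamma+26\{5D_I(f)+9\Gamma\}=130D_I(f)+235\Gamma .
\end{equation}

Let $Z_k$ be the positive part of
\[
\max_{u\text{ at depth }k+1}\ \max_{I\in\mathcal J}\Bigl\{-\sum_{t\in I}\xi_t(\mu_t^u)-4\kappa\omega_kA_I^u\Bigr\}.
\]
There are at most $e^{(k+1)H+\Lambda}$ pairs $(u,I)$. Apply \eqref{eq:exp} with $\kappa\omega_k$ in place of $\kappa$, and use Jensen's inequality. This gives
\[
\E Z_k\le\frac{r_k}{\kappa\omega_k}\log\bigl\{1+e^{(k+1)H+\Lambda}\bigr\}.
\]
Since $\sum_k(k+1)r_k/\omega_k<\infty$, we obtain $\sum_k\E Z_k\le C(H+\Lambda)/\kappa$, uniformly in $J$.

Let $f\in F$ have ancestors $v_0\supset v_1\supset\dots\supset v_J=\{f\}$, where $v_0$ is the root. The vector $\pi_{v_J,t}$ is the point mass at $f$, so
\begin{equation}
\label{eq:chain}
\xi_t(f)=\xi_t(\pi_{v_0,t})+\sum_{k=0}^{J-1}\xi_t(\mu_t^{v_{k+1}}).
\end{equation}
By \eqref{eq:A}, $\sum_k\omega_k=1$ and $520\kappa\le1$, every $I\in\mathcal J$ satisfies
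\[
\sum_{t\in I}\{-\xi_t(f)-d_t(f)\}\le-\sum_{t\in I}\xi_t(\pi_{v_0,t})+940\kappa\Gamma+\sum_{k=0}^{J-1}Z_k .
\]
A comparator sequence is constant on each of at most $K+1$ intervals of $\mathcal J$ that partition the rounds. Sum the last inequality over these intervals. The root terms add up to $-\sum_{t\le T}\xi_t(\pi_{v_0,t})$, which does not depend on the comparator and has mean zero. Apply Lemma~\ref{lem:dual} and let $J\to\infty$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
\emph{Upper bound.}
Lemma~\ref{lem:master} with $K=0$ and $\kappa=1/(520\sqrt W)$ gives $V_{T,0}\le CH/\sqrt W$.

For the other two bounds, drop the nonpositive drift term in Lemma~\ref{lem:dual}. Since $|\xi_t(f)|\le2$, we get $V_{T,0}\le2T/W$. Next use \eqref{eq:chain} with a fixed point mass in each node in place of $\pi_{v,t}$. Each of the at most $e^{(k+1)H}$ edges from depth $k$ gives a martingale with increments bounded by $2r_k$. By Hoeffding's lemma, the expected maximum of their negatives at time $T$ is at most $2r_k\sqrt{2T(k+1)H}$. Summing over $k$ gives $V_{T,0}\le C\sqrt{TH}/W$.

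\emph{Lower bound.}
We construct random data of the form in Lemma~\ref{lem:linear}, independent of the algorithm's randomness. Let
\[
G=\min\{N,\lceil T/2\rceil\},
\qquad
m=\min\{W,\lfloor(T+1)/G\rfloor-1\}\ge1 .
\]
Run $G$ consecutive stages of $m+1$ rounds. Stage $g$ uses the covariate $x_g$, and we specify $a_t$ through the partial sums $U_{g,t}$.
\begin{itemize}
\item In each of the first $m$ rounds of the stage, draw a fresh uniform sign $\sigma_t$ and set $U_{g,t}=\sigma_t/2$.
\item In the last round, set $U_{g,t}=S_g/2$, where $S_g\in\{\pm1\}$ is a majority of these $m$ signs. This value is kept afterwards.
\end{itemize}
All increments $a_t$ lie in $[-1,1]$. Since $G(m+1)\le T+1$, all signs are drawn by time $T$. Any rounds after the last stage have $a_t=0$. Take $z^\ast_{g,t}=S_g$ for $g\le G$, and $z^\ast_{g,t}=1$ for $g>G$.

Consider the terms of \eqref{eq:linear} with a given $g\le G$. They vanish before stage $g$. In its first $m$ rounds we have $U_{g,t-W}=0$, because $m\le W$, so the term is $\sigma_t(S_g-z_{g,t})/2$. In every later round $U_{g,t}=S_g/2$ and $|U_{g,t-W}|\le1/2$. Each of the two factors is then zero or has sign $S_g$, so the term is nonnegative.

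The sign $\sigma_t$ is independent of $z_{g,t}$. Therefore
\[
\E\cR_{T,0}\ge\frac{\tau G}{2W}\,\E|\sigma_1+\dots+\sigma_m|\ge\frac{G\sqrt{m/3}}{4W},
\]
by Khintchine's inequality and $\tau\ge1/2$. If $G=\lceil T/2\rceil$, then $G\sqrt m\ge T/2$. Otherwise $G=N$. In that case $\lfloor y\rfloor-1\ge y/3$ for $y\ge2$ gives $G\sqrt m\ge\min\{N\sqrt W,\sqrt{TN/3}\}$. Since $N\ge H/4$, some realization of the data satisfies the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Use the definitions of Section~\ref{sec:dual} with $q_t=\sum_jw_j\ell_{t-j}$. Lemma~\ref{lem:dual} then holds without the factor $1/W$. Lemma~\ref{lem:track} is unchanged, since it uses only that $d_t$ is predictable and nonnegative. The noise is $\xi_t=w_0(\ell_t-\E_{t-1}\ell_t)$.

(i) Let $w(\zeta_0)=0$ with $|\zeta_0|\le1$. Then $\zeta_0\ne0$, and we can write
\[
w(\zeta)=(1-\zeta/\zeta_0)\sum_{j=0}^{W-2}\widetilde w_j\zeta^j .
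\]
The complex vector $\widetilde h_t=\sum_j\widetilde w_j\ell_{t-1-j}$ is predictable and satisfies $\widetilde h_{t+1}=\zeta_0^{-1}\widetilde h_t+q_t$. On the set $\|\mu\|\le r$, the energy $\mathcal E_t(\mu)=|\widetilde h_t(\mu)|^2$ is at most $C_wr^2$ and is $C_wr$-Lipschitz.

Define $b$, $\xi$, $z=b+\xi$ and $\Delta_t$ as in the proof of Lemma~\ref{lem:energy}. Let $R=\operatorname{Re}\{\zeta_0^{-1}\widetilde h_t(\mu_t)\}$. Then $|b|\le r$ and $|R|\le C_wr$. Since $|\zeta_0^{-1}|\ge1$,
\[
\Delta_t\ge z^2+2Rz\ge\xi^2+2(b+R)\xi-C_wr|b| .
\]
The same telescoping argument now gives \eqref{eq:energy} with $\alpha_t=-2(b+R)$, with $|\alpha_t|\le C_wr$, and with $C_wA_I$ in place of $A_I$. Hence \eqref{eq:exp} holds with $C_wA_I$ for all $\kappa$ below a constant depending on $w$. In the proof of Lemma~\ref{lem:master}, the right side of \eqref{eq:A} is multiplied by $C_w$. Fixing $\kappa$ small enough that also $520C_w\kappa\le1$ gives $V^w_{T,0}\le C_wH$, after enlarging $C_w$.

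(ii) The upper bound follows from the argument with fixed point masses in the proof of Theorem~\ref{thm:static}. For the lower bound, $1/w$ is analytic on a neighborhood of the closed unit disc. Its Taylor coefficients $b_j$ are therefore real and satisfy $B:=\sum_j|b_j|<\infty$. In Lemma~\ref{lem:linear}, use only the covariate $x_1$, with
\[
a_t=\frac1B\sum_{j=0}^{t-1}b_j\sigma_{t-j}
\]
for independent uniform signs $\sigma_t$. Then $|a_t|\le1$ and $\sum_jw_ja_{t-j}=\sigma_t/B$. Let $z^\ast$ be a majority of $\sigma_1,\dots,\sigma_T$. By \eqref{eq:single}, the expected regret is at least
\[
\frac\tau B\,\E\sum_{t=1}^T\sigma_t(z^\ast-z_{1,t})\ge\frac{\sqrt{T/3}}{2B}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
In this proof, $c'$ and $C'$ are positive constants that may depend on $W$, $\tau$ and the law of the data. Let $L(\beta)=\E\{\ell_1(\beta)-\ell_1(\beta^\ast)\}$. Given $X$, the function $u\mapsto\E\{\rho_\tau(\varepsilon-u)-\rho_\tau(\varepsilon)\mid X\}$ has derivative $\mathbb P(\varepsilon\le u\mid X)-\tau$. This derivative is $M$-Lipschitz and vanishes at zero. Hence $L(\beta)\le C'\|\beta-\beta^\ast\|_2^2$.

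Let $R=Y_{t-1}-X_{t-1}^\top\widehat\beta_t$, and define
\[
\beta_t=\widehat\beta_t+t^{-1/2}\sign(RX_{t-1,1})\,e_1 .
\]
This preserves the error rate. Every observation in window $t$ other than $t-1$ is independent of $\beta_t$, and so contributes $\E L(\beta_t)/W$ to the expected excess loss.

Observation $t-1$ lies in the window and is independent of $\widehat\beta_t$, because $W\ge2$. The perturbation changes its residual from $R$ to $R-\delta\sign(R)$, where $\delta=t^{-1/2}|X_{t-1,1}|$. Thus
\[
\ell_{t-1}(\beta_t)-\ell_{t-1}(\widehat\beta_t)\le-\min\{\tau,1-\tau\}\,\delta+2\delta\,\mathbf 1\{|R|<\delta\}.
\]
Given $X_{t-1}$ and $\widehat\beta_t$, the last event has probability at most $2M\delta$. Altogether,
\[
\E\{Q_t(\beta_t)-Q_t(\beta^\ast)\}\le C'\frac{\log(t+1)}t-\frac{c'}{\sqrt t}.
\]
Summing over $t$ proves the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:shift}}

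\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
\emph{Upper bound.}
Apply Lemma~\ref{lem:master} with
\[
\kappa=\frac1{520}\min\Bigl\{1,\sqrt{\frac{H+\Lambda}{WH}}\Bigr\}.
\]
This gives $WV_{T,K}\le CK\{\sqrt{WH(H+\Lambda)}+H+\Lambda\}$, which implies the stated bound.

\emph{The term $KH/\sqrt W$ in the lower bound.}
Take the construction from Theorem~\ref{thm:static} with $G=N$ and $m=W$, followed by $W$ rounds with $a_t=0$. Concatenate $K+1$ independent copies, and set $a_t=0$ afterwards. The copies fit, because $(K+1)\{N(W+1)+W\}\le6KWH\le T$. Each copy starts from a buffer of zeros, and the comparator may change between copies. Each copy therefore contributes expected regret at least $N/(4\sqrt{3W})$.

\emph{The logarithmic term in the lower bound.}
Use only the covariate $x_1$, and drop the index $g$. Put $B_t=U_t-U_{t-W}$ and $n=\lfloor\log_4\{T/(KW)\}\rfloor\ge1$. Divide time into attempts of $n+W$ rounds. Since $n+W\le W2^n$, there is room for $K2^n$ attempts.

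We maintain a sign $S$, initially $-1$. At the start of each attempt, the last $W$ values of $U$ will be equal. We describe an attempt with $S=-1$; for $S=1$ all signs are reversed.
\begin{itemize}
\item In each round, draw a fresh uniform sign $\sigma_t$ and set $U_t=U_{t-W}+\sigma_t/2$.
\item Stop drawing at the first minus sign, which is a \emph{failure}, or after $n$ plus signs, which is a \emph{success}.
\item Hold $U$ constant for the rest of the attempt, which lasts at least $W$ rounds. If the attempt was a success, reverse $S$ at its end.
\end{itemize}
After $K$ successes or $K2^n$ attempts, hold $U$ constant for good. From then on $B_t=0$.

We check that the increments are admissible. Suppose the attempt starts after round $t_0$, with common value $u$. As long as only plus signs occur, $U_{t_0+j}=u+\lceil j/W\rceil/2$. This formula also holds for $-W<j\le0$. A plus sign therefore gives $a_t\in\{0,1/2\}$, and a minus sign gives $a_t\in\{-1,-1/2\}$.

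After a failure, the held value is smaller than each of the preceding $W$ values, so $B_t\le0$ in the holding rounds. After a success, it is at least as large as each of them, so $B_t\ge0$ in the holding rounds.

Throughout each attempt, let $z_t^\ast$ be the value of $S$ after that attempt, and keep the final value thereafter. This comparator changes at most $K$ times. In holding rounds $B_t$ is zero or has the sign of $z_t^\ast$, so $B_t(z^\ast_t-z_t)\ge0$. In a drawing round, let $S$ denote the sign at the start of the attempt, and write
\[
B_t(z_t^\ast-z_t)=B_t(S-z_t)+B_t(z_t^\ast-S).
\]
Whether a round is a drawing round is determined by the past, and in such a round $B_t$ has conditional mean zero. The first terms therefore have total expectation zero. The second term equals $1$ in each of the $n$ drawing rounds of a success, and it vanishes in a failure.

Each attempt succeeds with probability $2^{-n}$, independently of the others. A group of $2^n$ attempts thus contains a success with probability at least $1-1/e>1/2$. There are $K$ such groups, so the number of successes, capped at $K$, has mean at least $K/2$. By \eqref{eq:linear},
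\[
\E\cR_{T,K}\ge\frac{\tau nK}{2W}\ge\frac{cK}W\log\frac T{KW}.
\]
The larger of the two lower bounds is at least half their sum, which completes the proof.
\end{proof}

\end{document}
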